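\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newtheorem{prop}{Proposition}
\newcommand{\mR}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\tr}{\operatorname{trace}}

\begin{document}

\title{Steering a linear stochastic system to a final\\ Gaussian distribution: a short proof of feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit a theorem of Chen, Georgiou and Pavon, by which a smooth input can take the state covariance of a controllable, time-invariant linear system from any positive definite value to any other, in any given time and without leaving the positive definite cone, wherever the noise enters. We prove the theorem by writing down the input and the path. The path is the sum of two terms. The first meets the boundary conditions and may be indefinite in between. The second is a large multiple of $W-W^2$, where $W$ is the normalized controllability Gramian; it vanishes at the end points and restores positivity elsewhere. The only fact needed from systems theory is that the Gramian of a controllable pair is positive definite. The input is real-analytic, and the forcing term may be any symmetric matrix. We then note that the same formula applies to time-varying systems that are controllable on every initial and every final subinterval, and that it lets us prescribe finitely many derivatives of the input at both ends. We close with an example solved in polynomials.
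\end{abstract}

\section{Introduction}

Take the scalar system
\[
\dot\sigma(t)=2u(t)+q(t),\quad t\in[0,1],
\]
with $q$ a given continuous function, and suppose that $\sigma$ has to travel between two positive values while staying positive. A suitable constant input matches the end points, although the resulting path may dip below zero. Any such dip occurs away from the ends. It is therefore removed by adding to the path a large multiple of $t-t^2$, which leaves the end points where they are.

The purpose of this paper is to show that the same reasoning applies to the state covariance of any controllable linear system. One only has to replace the time $t$ by a matrix, the normalized Gramian $W(t)$, which grows from $0$ to $I$. The result is a short proof of the main theorem of Chen, Georgiou and Pavon \cite{CGP} (Theorem~1 in the preprint, Theorem~3 in the journal). That theorem guarantees that finite-horizon steering between nondegenerate Gaussian distributions is feasible even if control and noise act through different channels.

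Covariance control began with the stationary problem, studied by Hotz and Skelton \cite{HS}. For the finite-horizon theorem we know of three earlier proofs. The original one \cite{CGP} passes to a chain of integrators, by Heymann's lemma and pole placement, and continues by induction on the dimension. Liu and Tsiotras noticed a gap in the induction, which the authors closed in a recent addendum \cite{Add} by carrying end-point derivatives of every finite order through it, using Hermite interpolation and Schur complements. The addendum also contains a second proof. There, the covariance generated by the noise over a short final interval is added to a noise-free positive definite path, whose existence is taken from Abdelgalil and Georgiou \cite{AG}. Such a path is obtained in \cite{AG} from pole placement, combined with either Ballantine's factorization theorem or the Gaussian optimal transport map; see \cite{LZT} for time-varying systems. This second proof gives an input that is only piecewise smooth. The third proof is that of Liu and Tsiotras \cite{LT1,LT2}, who establish more, namely that an optimal control exists. In \cite{LT1} they do so by showing that the map from the initial value of a Riccati equation to the final covariance is a homeomorphism.

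In all three proofs the boundary conditions and positivity are secured together. Here they are secured one after the other, and each step is linear. No canonical form, pole placement, induction, Riccati equation or splicing of inputs is involved, and the noise-free case is not assumed.

The ingredients are known. The change of variables that removes the drift, and the treatment of the problem without the positivity constraint, follow \cite{CGP}. The normalized Gramian and the bounds $0<W<I$ appear in \cite[Proposition~1]{AG}. Solutions are superposed in \cite{Add}, as just described, and in \cite{VMR}, where rank-one paths are added to join semidefinite matrices in the absence of noise. The matrix $W-W^2$ is the covariance of a pinned linear diffusion \cite{BK,CG}, and mixtures of such bridges are used in \cite{MATC} to steer distributions when the noise enters through the control channel. The step we have not seen elsewhere is to use this covariance, with a large weight unrelated to the actual noise, to make an indefinite solution positive.

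The paper is organized in three parts. Section~\ref{sec:main} contains the theorem and its proof, and Section~\ref{sec:ext} two by-products on which the proof does not depend. Section~\ref{sec:example} works out the example of \cite{CGP}. The textbook fact about Gramians is proved in the Appendix. We are concerned with finite-horizon feasibility only, and the inputs we construct are not claimed to have minimum energy.

\section{Controllability of the state covariance}

Throughout, a prime denotes transposition and inequalities between symmetric matrices refer to definiteness. Fix $T>0$ and constant matrices $A\in\mR^{n\times n}$, $B\in\mR^{n\times m}$, $B_1\in\mR^{n\times p}$, and let
\begin{equation}\label{eq:sde}
dx(t)=Ax(t)dt+Bu(t)dt+B_1dw(t).
\end{equation}
Here $w$ is a standard Wiener process, and $x(0)$ is independent of $w$ and Gaussian with zero mean and covariance $\Sigma_0$. Under the feedback $u(t)=-K(t)x(t)$, the covariance $\Sigma(t)=\E\{x(t)x(t)'\}$ obeys
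\begin{equation}\label{eq:closed}
\dot\Sigma=(A-BK)\Sigma+\Sigma(A-BK)'+B_1B_1'.
\end{equation}
With $U=-\Sigma K'$ and $Q=B_1B_1'$, this reads
\begin{equation}\label{eq:lyap}
\dot\Sigma=A\Sigma+\Sigma A'+BU'+UB'+Q.
\end{equation}
We regard \eqref{eq:lyap} as a system on the space of all symmetric matrices, with input $U(t)\in\mR^{n\times m}$. It is {\em controllable} if a bounded input can take any symmetric $\Sigma(0)$ to any symmetric $\Sigma(T)$. To recover the gain $K$ from $U$ we need, in addition, that $\Sigma(t)$ stay positive definite.

\subsection{Steering over a finite interval}\label{sec:main}

\begin{thm}\label{thm:main}
System \eqref{eq:lyap} with $Q=0$ is controllable if and only if the pair $(A,B)$ is. In that case, for all $\Sigma_0>0$, $\Sigma_T>0$ and every symmetric $Q$ (in particular, every $Q\geq0$), there is a real-analytic input $U$ for which the solution of \eqref{eq:lyap} satisfies
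\begin{equation}\label{eq:goal}
\Sigma(0)=\Sigma_0,\quad \Sigma(T)=\Sigma_T,\quad \Sigma(t)>0\ \mbox{ for all }t\in[0,T].
\end{equation}
\end{thm}

\begin{IEEEproof}
Let $(A,B)$ be controllable, so that the Gramian
\begin{equation}\label{eq:gram}
G(s,t):=\int_s^t e^{-A\tau}BB'e^{-A'\tau}d\tau
\end{equation}
is positive definite whenever $s<t$ (Lemma~\ref{lem:gram}). Put $M(t):=G(0,T)^{-1/2}e^{-At}$ and $C:=MB$. Since $\dot M=-MA$, the invertible substitution $S=M\Sigma M'$, $V=MU$ turns \eqref{eq:lyap} into
\begin{equation}\label{eq:S}
\dot S=CV'+VC'+MQM',
\end{equation}
and it preserves positive definiteness. Write $S_0$, $S_T$ for the transformed boundary values, and define
\[
W(t):=\int_0^tCC'd\tau,\qquad F(t):=S_0+\int_0^tMQM'd\tau,\qquad D:=S_T-F(T).
\]
Then $W(0)=0$ and $W(T)=I$. For $0<t<T$ we have $0<W(t)<I$, because $W(t)$ and $I-W(t)$ are congruent to $G(0,t)$ and $G(t,T)$.

For $\lambda\geq0$, take
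\begin{subequations}\label{eq:formula}
\begin{align}
V&=\tfrac12\big(D+\lambda(I-2W)\big)C,\label{eq:input}\\
S&=\underbrace{F+\tfrac12(WD+DW)}_{L}+\lambda\,(W-W^2).\label{eq:path}
\end{align}
\end{subequations}
This pair solves \eqref{eq:S}, since $CC'=\dot W$ gives
\[
CV'+VC'=\tfrac12(\dot WD+D\dot W)+\lambda(\dot W-\dot WW-W\dot W)=\dot S-\dot F.
\]
Moreover, $S(0)=S_0$, $S(T)=F(T)+D=S_T$, and $U=M^{-1}V$ is real-analytic. So far the boundary values could be any symmetric matrices, and hence \eqref{eq:lyap} is controllable.

Now let $S_0,S_T>0$. The set $J$ of times $t\in[0,T]$ at which $L(t)$ is not positive definite is compact, and it contains neither $0$ nor $T$. Outside $J$ we have $S\geq L>0$, because $W-W^2\geq0$. On $J$ we have $W-W^2>0$, so by compactness there are $a,b>0$ with $W-W^2\geq aI$ and $L\geq-bI$ on $J$. Any $\lambda>b/a$ therefore makes $S>0$ on all of $[0,T]$.

Finally, if $(A,B)$ is not controllable, there is a $v\neq0$ with $v'e^{-At}B\equiv0$ (Lemma~\ref{lem:gram}). For $Q=0$, the quantity $v'e^{-At}\Sigma(t)e^{-A't}v$ is then constant under every input, so that $I$ cannot be reached from $0$.
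\end{IEEEproof}

Feasibility of the stochastic steering problem follows as in \cite{CGP}.

\begin{cor}
Let $(A,B)$ be controllable, let $B_1$ be arbitrary, and let $\Sigma_0,\Sigma_T>0$. There is a real-analytic gain $K$ on $[0,T]$ such that $u=-Kx$ has finite expected energy and makes $x(T)$ in \eqref{eq:sde} Gaussian with zero mean and covariance $\Sigma_T$.
\end{cor}

\begin{IEEEproof}
Take $U$ and $\Sigma$ from Theorem~\ref{thm:main} with $Q=B_1B_1'$, and set $K=-U'\Sigma^{-1}$. The closed-loop state is Gaussian with zero mean. Its covariance and $\Sigma$ both solve the linear equation \eqref{eq:closed} starting from $\Sigma_0$, so they coincide. The expected energy is $\int_0^T\tr(K\Sigma K')dt<\infty$.
\end{IEEEproof}

\begin{remark}
The correction in \eqref{eq:path} has a probabilistic meaning. Let $dy=C\,d\tilde w$ with $y(0)=0$, where $\tilde w$ is an auxiliary standard Wiener process acting through the {\em control} channel. Then $\E\{y(t)y(t)'\}=\E\{y(t)y(T)'\}=W(t)$, and the covariance of $y(t)$ given $y(T)=0$ is $W(t)-W(t)^2$. No such noise has to be injected into \eqref{eq:sde}, since its contribution $CC'$ to \eqref{eq:S} is reproduced by the input $V=C/2$.
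\end{remark}

\subsection{Time-varying dynamics and boundary values of the input}\label{sec:ext}

Suppose now that $A$, $B$ and $Q$ in \eqref{eq:lyap} are continuous functions on $[0,T]$. Let $\Psi$ solve $\dot\Psi=-\Psi A$ with $\Psi(0)=I$, and define $G(s,t)$ by \eqref{eq:gram} with $\Psi(\tau)$ in place of $e^{-A\tau}$. The property of the Gramian used above turns out to be exactly what is needed if forcing of either sign is allowed.

\begin{prop}\label{prop:tv}
For continuous $A(\cdot)$ and $B(\cdot)$, the following are equivalent:
\begin{itemize}
\item[(a)] $G(0,t)>0$ and $G(t,T)>0$ for all $t\in(0,T)$;
\item[(b)] for all $\Sigma_0,\Sigma_T>0$ and every continuous symmetric $Q(\cdot)$, some continuous input $U$ achieves \eqref{eq:goal}.
\end{itemize}
If (a) holds and $A$, $B$, $Q$ are smooth, then $U$ can be taken smooth.
\end{prop}

\begin{IEEEproof}
Under (a), set $M(t)=G(0,T)^{-1/2}\Psi(t)$. Again $\dot M=-MA$ and $0<W<I$ on $(0,T)$, so \eqref{eq:formula} and the choice of $\lambda$ apply unchanged. The input is continuous, and it is smooth when the data are.

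If (a) fails at $t=s$, there is a $v\neq0$ such that $v'\Psi B$ vanishes on $[0,s]$ or on $[s,T]$. On that interval, $\sigma:=v'\Psi\Sigma\Psi'v$ satisfies $\dot\sigma=v'\Psi Q\Psi'v$ under every input. Take $\Sigma_0=\Sigma_T=\epsilon I$, with $Q=-I$ in the first case and $Q=I$ in the second. The boundary conditions force, respectively,
\[
\sigma(s)=\epsilon\|v\|^2-\int_0^s\|\Psi'v\|^2d\tau
\quad\mbox{or}\quad
\sigma(s)=\epsilon\|\Psi(T)'v\|^2-\int_s^T\|\Psi'v\|^2d\tau .
\]
For small $\epsilon>0$ this is negative, so (b) fails.
\end{IEEEproof}

For one given $Q(\cdot)\geq0$, a condition weaker than (a) can suffice. The exact condition for that problem is due to Liu and Tsiotras \cite{LT2}, and we do not reprove it.

The repaired induction \cite[Proposition~1]{Add} shows in passing that, for a chain of integrators, derivatives of the input can be assigned at the end points. Since the sign of $Q$ is immaterial here, this follows for every controllable pair.

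\begin{cor}
Let $(A,B)$ be constant and controllable, $Q$ constant and symmetric, $\Sigma_0,\Sigma_T>0$, and $r\geq0$ an integer. Then \eqref{eq:goal} is achieved by a smooth input whose derivatives of orders $0,\dots,r$ take arbitrarily prescribed values at $t=0$ and $t=T$.
\end{cor}

\begin{IEEEproof}
Let $U_0$ be a matrix polynomial with the prescribed derivatives, and let $\phi(t)=t^{r+1}(T-t)^{r+1}$. As $\phi>0$ on $(0,T)$, the pair $(A,\phi B)$ satisfies (a). Proposition~\ref{prop:tv}, applied to this pair with the forcing $Q+BU_0'+U_0B'$, provides a smooth input $U_1$. Then $U=U_0+\phi U_1$ produces the same path in \eqref{eq:lyap}, and it agrees with $U_0$ to order $r$ at both ends.
\end{IEEEproof}

\section{Example}\label{sec:example}

The inertial particles of \cite{CGP} are controlled through their velocity and disturbed through their position. The data are $T=1$ and
\[
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad
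B=\begin{bmatrix}0\\1\end{bmatrix},\quad
B_1=\begin{bmatrix}1\\0\end{bmatrix},\quad
\Sigma_0=2I,\quad
\Sigma_T=\begin{bmatrix}1&-\frac12\\[2pt]-\frac12&\frac12\end{bmatrix}.
\]
In the original coordinates, and with $s:=1-t$, the path \eqref{eq:path} is
\[
\Sigma(t)=
\begin{bmatrix}
2+t-\frac32t^2-4t^3+\frac72t^4 & -\frac32t-6t^2+7t^3\\[3pt]
-\frac32t-6t^2+7t^3 & 2-12t+\frac{21}{2}t^2
\end{bmatrix}
+\lambda
\begin{bmatrix}
\frac13t^3s^3 & \frac12t^2s^2(s-t)\\[3pt]
\frac12t^2s^2(s-t) & ts(1-3ts)
\end{bmatrix}.
\]
For every $\lambda$ it has the required end points and satisfies $\dot\Sigma_{11}=2\Sigma_{12}+1$. It thus solves \eqref{eq:lyap} with $Q=B_1B_1'$ and $U=[\dot\Sigma_{12}-\Sigma_{22},\ \frac12\dot\Sigma_{22}]'$. The correction is needed, since $\lambda=0$ gives $\Sigma_{22}(1/2)=-11/8$. For $\lambda=180$, on the other hand,
\[
4\det\Sigma(t)=\sum_{k=0}^8c_k\,t^ks^{8-k},\qquad
(c_0,\dots,c_8)=(16,\,1480,\,4887,\,5388,\,12332,\,164,\,1258,\,662,\,1).
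\]
The determinant is positive on $[0,1]$ and $\Sigma(0)>0$, so $\Sigma(t)>0$ throughout. The transfer is therefore carried out exactly by the rational gain $K=-U'\Sigma^{-1}$.

\section{Appendix}

We include the following classical fact to keep the paper self-contained.

\begin{lemma}\label{lem:gram}
Let $A$ and $B$ be constant. If $(A,B)$ is controllable, then $G(s,t)>0$ for all $s<t$. Otherwise, $v'e^{-A\tau}B\equiv0$ for some $v\neq0$.
\end{lemma}

\begin{IEEEproof}
We have $v'G(s,t)v=\int_s^t\|v'e^{-A\tau}B\|^2d\tau$. This is zero exactly when the analytic function $v'e^{-A\tau}B$ vanishes identically, that is, when $v'A^kB=0$ for all $k\geq0$. By the Cayley--Hamilton theorem, the last condition amounts to $v'[B,\,AB,\dots,A^{n-1}B]=0$, which has a solution $v\neq0$ exactly when $(A,B)$ is not controllable.
\end{IEEEproof}

\end{document}
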